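# Certifying Lifted Clauses Beyond Bounded Concealment

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns universal rules from incomplete data must decide what to conclude when it sees no counterexample. Query-driven learning for lifted reasoning assumes *bounded concealment*, under which a false rule is visibly false reasonably often. Yet if each fact is revealed independently with probability $p$, a counterexample to a clause with $w$ literals may be visible with probability only $p^w$. We ask how many examples are needed to certify a universal clause when the learner knows that facts go missing in this way. For clauses with $k$ variables and arbitrary width, over $n$ objects, the answer is $\widetilde\Theta(n^{k(2\tau-1)}/\varepsilon^{2\tau})$, where $\tau=\max\{1,(1-p)/p\}$. This improves by a factor $n^k$ on applying optimal population recovery to the ground instances, and we prove that arbitrary ground formulas admit no such saving. For $p\ge1/2$ we determine the rate at every width, which locates the domain size at which waiting for counterexamples becomes optimal. Finally, we obtain a sound and complete query-driven algorithm whose cost does not depend on the concealment parameter.

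## 1 Introduction

A proof is only as reliable as its premises. When premises are learned from data, the reasoner needs a statistical test for admitting them. With complete examples, it can admit a rule once enough examples have failed to contradict it. With partial examples, a rule can be false in every example and contradicted by none.

Ge and Juba (2026) address this difficulty for first-order clauses by extending the *bounded concealment* condition of Michael (2010). If every violation is witnessed with probability at least $\eta$, then $O(1/(\eta\varepsilon))$ examples certify that a clause is $(1-\varepsilon)$-valid. They use this test within a search for lifted resolution proofs, and they show that its dependence on $\eta$ is necessary.

Their lower bound compares two different masking processes, so it concerns a learner who does not know how the data were masked. Suppose instead that each ground atom is known to be revealed independently with probability $p$. Then $\eta$ can be exponentially small in the width of a clause, and proof search produces wide clauses. On the other hand, the learner can now draw inferences from the frequency of near misses. We therefore ask: *how many independently masked examples does it take to certify a universal clause whose counterexamples may never be witnessed?*

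For one ground clause, the answer comes from *lossy population recovery*. Put
$$\tau=\max\{1,(1-p)/p\}.$$
Polyanskiy, Suresh, and Wu (2017) show that $O(\varepsilon^{-2\tau})$ examples estimate the probability of a violation to within $\varepsilon$, at any width, and that this exponent is optimal. A clause with $k$ variables has $T=n^k$ ground instances over $n$ objects. Estimating each to within $O(\varepsilon/T)$ certifies the clause from $\widetilde O((T/\varepsilon)^{2\tau})$ examples.

One might hope that the $T$ errors partly cancel. However, the instances share atoms, and one hidden fact can make $n^{k-1}$ of them look violated at once. We show how to recover all of the cancellation that independent instances would give.

**Our contribution.** Fix $k$ and $p\in(0,1)$.

- We certify any $k$-variable clause, in polynomial time, from
$$\widetilde O\big(n^{k(2\tau-1)}/\varepsilon^{2\tau}\big)$$
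examples. This is optimal up to logarithmic factors (Theorems 1 and 3).
- We show that the saving is due to lifted structure. At constant $\varepsilon$, a lifted clause with $T$ instances costs $\widetilde O(T^{2\tau-1})$ examples, whereas a ground CNF with $T$ clauses can cost $T^{2\tau-o(1)}$ (Theorem 2).
- For $p\ge1/2$, we show that the optimal cost at width $w$ is
$$\widetilde\Theta\big(\min\{1/(p^w\varepsilon),\ n^k/\varepsilon^2\}\big).$$
For every $p$, the bounded concealment rate $1/(p^w\varepsilon)$ is optimal once $n^k\ge\varepsilon/p^w$. On unbounded domains it is therefore necessary even when the masking process is known (Corollary 1).
- We give a query-driven algorithm for space-$s$ treelike proofs over $N$ lifted atoms, with cost polynomial in $n$, $N^s$, and $1/\varepsilon$ (Theorem 4). Under the same masking, the factor $1/\eta$ in the earlier guarantee can be $p^{-N}$.

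## 2 Logical Setting

**Syntax.** Our language is relational, without equality, and its predicates have positive arity. A *$\forall$-clause* is a universally quantified disjunction of literals whose arguments are among the variables $x_1,\dots,x_k$. Its *width* is its number of literals. A knowledge base $\mathcal K$ is a finite set of $\forall$-clauses.

**Semantics.** A model assigns a truth value to each ground atom over the names $[n]=\{1,\dots,n\}$. Ge and Juba use the domain $\mathbb N$ and masks that reveal finitely many atoms. Our setting is the special case in which every name above $n$ is an unobserved copy of $n$, so our lower bounds also hold in theirs.

### 2.1 Resolution

Fix a set $\mathcal A$ of $N$ atoms in the variables $x_1,\dots,x_k$. A *lifted treelike proof* is a tree of clauses over $\mathcal A$, built by weakening and by the cut rule, which derives $\psi\vee\psi'$ from $\psi\vee\ell$ and $\psi'\vee\neg\ell$. Its leaves are *instances* of premises, obtained by substituting variables for variables.

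A leaf has *space* $1$, and weakening preserves space. A cut on subproofs of spaces $s_1,s_2$ has space $\max\{s_1,s_2\}$ if these differ, and $s_1+1$ otherwise.

## 3 PAC-Semantics

Models are drawn from an arbitrary, unknown distribution $\mathcal P$. Following Valiant (2000), a formula is *$(1-\varepsilon)$-valid* if it holds with probability at least $1-\varepsilon$, and *perfectly valid* if it holds with probability $1$.

**Definition 1 (Certification).** A test *certifies* $\varphi$ with parameters $\varepsilon,\delta$ if, for every $\mathcal P$, with probability at least $1-\delta$ it accepts when $\varphi$ is perfectly valid and rejects when $\varphi$ is not $(1-\varepsilon)$-valid.

Throughout, $0<\varepsilon\le1/8$, and $\delta=1/3$ unless specified. Constants in $O$, $\Omega$, and $\lesssim$ depend only on $k$ and $p$. A tilde hides a power of $\log(n/\varepsilon)$ whose exponent depends only on $k$ and $p$.

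## 4 Observability and Learnability

### 4.1 Observation Model

**Definition 2 (Independent Masking).** An *example* is obtained by drawing $M\sim\mathcal P$ and revealing each ground atom independently with probability $p$. The learner knows $p$ and $n$.

Let $m_w(n,\varepsilon)$ be the least number of examples from which every $\forall$-clause of width at most $w$ can be certified, and let $m_\infty=\sup_w m_w$.

**Observation 1 (Witnessing).** $m_w(n,\varepsilon)=O(1/(p^w\varepsilon))$.

Indeed, a violated instance is fully revealed with probability at least $p^w$, so it suffices to reject upon seeing one. This is bounded concealment with $\eta=p^w$.

### 4.2 Lower Bounds for Lifted Clauses

For distributions $Q,Q'$ and a signed measure $\mu$, write
$$H^2(Q,Q')=\sum\big(\sqrt Q-\sqrt{Q'}\big)^2,\qquad \|\mu\|_Q^2=\sum\mu^2/Q .$$
We use four standard facts. Total variation distance is at most $H$. The quantity $H^2$ is subadditive over products. It satisfies $H^2(Q,Q')\le\|Q'-Q\|_Q^2$, term by term. Applying the same random map to $\mu$ and $Q$ does not increase $\|\mu\|_Q$.

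Consequently, if a test must accept examples with law $Q$ and reject examples with law $Q'$, it needs
$$m\ge \frac1{9H^2(Q,Q')}.\tag{1}$$

A *block* is a set of $w$ atoms. To give it *count* $c$ is to make a uniformly random set of $\min\{c,w\}$ of its atoms true and the rest false. Its *reading* is the number of atoms revealed to be true.

**Observation 2 (Wide Blocks).** *Consider two fixed distributions on the counts of finitely many disjoint blocks. If $m$ examples distinguish them with error at most $1/3$ for arbitrarily large $w$, then (1) holds for the laws of the readings alone, where a count $c$ produces a $\mathrm{Bin}(c,p)$ reading.*

*Proof.* Fix $c\le w$ and a reading $y$. The number of atoms revealed to be false is $\mathrm{Bin}(w-c,p)$, and all positions are uniform. The total variation distance between $\mathrm{Bin}(w-c,p)$ and $\mathrm{Bin}(w-y,p)$ tends to zero as $w\to\infty$. By dominated convergence, the $m$ examples can thus be simulated from their readings with vanishing error. ∎

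For a summable sequence $g$, let $\tilde g_y=\sum_c g_c\Pr[\mathrm{Bin}(c,p)=y]$. The next lemma adapts the construction of Polyanskiy, Suresh, and Wu (2017) so that one of the two distributions has no mass at zero.

**Lemma 1.** *For every $\kappa\in(0,1/4]$ there are a distribution $\nu$ on $\{1,2,\dots\}$ and a real sequence $(g_c)_{c\ge0}$ such that $g_0=1$, $\sum_c g_c=0$, $\kappa|g_c|\le\nu_c$ for $c\ge1$, and*
$$\kappa^2\|\tilde g\|_{\tilde\nu}^2\lesssim\kappa^{2\tau}\ln^{2\tau}(1/\kappa).$$

*Proof.* If $p\ge1/2$ or $\kappa>1/(6e)$, take $\nu_1=1$ and $g=(1,-1,0,\dots)$. Then $\|\tilde g\|_{\tilde\nu}^2=p/(1-p)$, which suffices.

Otherwise, define $t\ge2$ by $3\kappa te^{t/2}=1$, and put $r=1-1/t$. Set
$$\nu_c=\frac{r^{c-1}}t,\qquad G(z)=\sum_cg_cz^c=(1-z)\exp\Big(t-\frac t{1-rz}\Big).$$
Then $G(0)=1$ and $G(1)=0$. For $|z|<1/r$ we have $\operatorname{Re}\frac1{1-rz}\ge\frac12$. Cauchy's estimate therefore gives $|g_c|\le3e^{t/2}r^c$, and hence $\kappa|g_c|\le\nu_c$.

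The generating function of $\tilde g$ is $G(1-p+pz)$. With $p'=p+(1-p)/t$ and $r'=rp/p'$, we have
$$1-r(1-p+pz)=p'(1-r'z).$$
Cauchy's estimate on $|z|<1/r'$ now gives
$$|\tilde g_y|\le3e^{t-t/(2p')}r'^{\,y}\lesssim e^{-t(\tau-1)/2}\,r'^{\,y}.$$
The generating function of $\tilde\nu$ is $(1-p+pz)/(tp'(1-r'z))$, so $\tilde\nu_y\ge(1-p)r'^{\,y}/t$. Since $1-r'\ge1/t$,
$$\|\tilde g\|_{\tilde\nu}^2\lesssim t^2e^{-t(\tau-1)}=t^2(3\kappa t)^{2\tau-2}.$$
Finally, $t\le2\ln(1/\kappa)$. ∎

**Theorem 1.** *For all $n,w\ge1$,*
$$m_w(n,\varepsilon)=\Omega\Big(\min\Big\{\frac1{p^w\varepsilon},\frac{n^k}{\varepsilon^2}\Big\}\Big),\qquad m_\infty(n,\varepsilon)=\widetilde\Omega\Big(\frac{n^{k(2\tau-1)}}{\varepsilon^{2\tau}}\Big).$$

*Proof.* Take $\varphi=A_1(\vec x)\vee\dots\vee A_w(\vec x)$, with $k$-ary predicates. Its $T=n^k$ ground instances are disjoint blocks. Put $\kappa=2\varepsilon/T$. If each block independently has count zero with probability $\kappa$, then $\varphi$ fails with probability at least $1-e^{-2\varepsilon}>\varepsilon$.

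For the first bound, let $Q$ and $Q_*$ be the laws of a masked block with count one and count zero, respectively. We compare independent blocks of law $Q$ with independent blocks of law $Q'=(1-\kappa)Q+\kappa Q_*$. On an outcome that shows no true atom and hides $i$ atoms, $Q=(i/w)Q_*$. Treating $i=0$ separately, and writing $I\sim\mathrm{Bin}(w,1-p)$,
$$H^2(Q,Q')\le\kappa p^w+\kappa^2\Big(1+\mathbb E\frac{2w}{I+1}\Big)\le\kappa p^w+\kappa^2\Big(1+\frac2{1-p}\Big).$$
A whole example thus has $H^2\lesssim\varepsilon p^w+\varepsilon^2/T$, and (1) applies.

For the second bound, draw the counts independently, either from $\nu$ or from $\nu+\kappa g$. By Lemma 1, the readings of a whole example have $H^2=\widetilde O(T\kappa^{2\tau})$. Apply Observation 2. ∎

### 4.3 Lower Bound for Ground Formulas

The instances in Theorem 1 are disjoint. When clauses may overlap arbitrarily, certification becomes harder, and the exponent obtained by treating them one at a time is optimal.

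**Theorem 2.** *For every $\gamma\in(0,1)$ and all sufficiently large $T$, some ground CNF with $T$ clauses requires at least $T^{2\tau-\gamma}$ examples to certify at $\varepsilon=1/8$.*

*Proof.* Constants in this proof may depend on $\gamma$. Put
$$\Delta=\lfloor T^{1-\gamma/(4\tau)}\rfloor,\qquad a=\lceil8\tau^2/\gamma\rceil,\qquad\theta=a/(1-p).$$
Then $(\Delta/T)^a\le T^{-2\tau}$, and $a\Delta\le T/2$ for large $T$. Introduce a block for every nonempty $B\subseteq[T]$. Clause $i$ is the disjunction of all atoms in the blocks $B\ni i$. Thus the CNF holds exactly when the blocks of positive count cover $[T]$.

**(1) Random covers.** Write $x^{(u)}=x(x+1)\cdots(x+u-1)$. Counting permutations by cycles gives
$$\sum_{\mathcal B}x^{|\mathcal B|}\prod_{B\in\mathcal B}(|B|-1)!=x^{(u)},\tag{2}$$
where $\mathcal B$ ranges over partitions of a $u$-element set. Normalizing the summands at $x=\theta$ gives the random partition of Ewens (1972).

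Define $\mathcal P_{j,c}$ as follows. Choose a uniform $j$-subset of $[T]$ and give its block count $c$. Draw an Ewens partition of the complement and give each part count one. All other counts are zero. Let $\mathcal P_0$ be the case $j=0$, which has no special block. The CNF is always true under $\mathcal P_0$ and under $\mathcal P_{j,c}$ for $c\ge1$. It is always false under $\mathcal P_{1,0}$.

Let $Q_{j,c}$ be the law of the readings, and let $Q_j=Q_{j,0}$. An outcome of $Q_j$ is a family $\mathcal B$ of disjoint sets, leaving some number $U\ge j$ of elements uncovered. Summing over the hidden parts by (2),
$$Q_j(\mathcal B)=\frac{\binom Uj}{\binom Tj}\cdot\frac{a^{(U-j)}}{\theta^{(T-j)}}\,(\theta p)^{|\mathcal B|}\prod_{B\in\mathcal B}(|B|-1)!.$$
Hence, with $f(x)=(x+1)\cdots(x+a-1)$,
$$\frac{Q_j}{Q_0}=\omega_j\frac{f(U-j)}{f(U)}\mathbf 1[U\ge j],\qquad\omega_j=\prod_{i=T-j+1}^T\Big(1+\frac{\theta-1}i\Big).$$
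Here $1\le\omega_j\le e^\theta$ for $j\le T/2$. Also,
$$Q_0(U=u)=\binom Tu\frac{a^{(u)}(\theta p)^{(T-u)}}{\theta^{(T)}}.$$
Since $x^{(u)}/u!\asymp(u+1)^{x-1}$ for fixed $x>0$, this is $O((u+1)^{a-1}T^{-a})$ for $u\le T/2$. Therefore $Q_0(U<a\Delta)\lesssim(\Delta/T)^a\le T^{-2\tau}$.

**(2) Interpolation.** The polynomial $j\mapsto f(U-j)$ has degree $a-1$. Interpolate its value at $1$ from the nodes $0,\Delta,\dots,(a-1)\Delta$. The Lagrange coefficient of node $0$ is $O(1)$, and the others are $O(1/\Delta)$. Multiplying the $i$th coefficient by $\omega_1/\omega_{i\Delta}$ gives numbers $\beta_i$, obeying the same bounds, for which
$$\Big(Q_1-\sum_{i=0}^{a-1}\beta_iQ_{i\Delta}\Big)\Big/Q_0$$
is bounded and vanishes when $U\ge a\Delta$. Now replace $\beta_0$ by $1-\sum_{i\ge1}\beta_i$. This subtracts the $Q_0$-mean of the displayed function, which cannot increase its second moment. Thus
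$$\Big\|Q_1-\sum_{i=0}^{a-1}\beta_iQ_{i\Delta}\Big\|_{Q_0}^2\lesssim T^{-2\tau}.\tag{3}$$

**(3) The two distributions.** Apply Lemma 1 with some $\kappa\asymp1/\Delta$ satisfying $\kappa\ge a|\beta_i|$ for all $i\ge1$. Define
$$\mathcal P=\frac12\mathcal P_0+\frac1{2(a-1)}\sum_{i=1}^{a-1}\sum_{c\ge1}\nu_c\mathcal P_{i\Delta,c},$$
$$\mathcal P'=\mathcal P+\frac14\Big(\mathcal P_{1,0}-\beta_0\mathcal P_0+\sum_{i=1}^{a-1}\beta_i\sum_{c\ge1}g_c\mathcal P_{i\Delta,c}\Big).$$
The bracket has total mass zero. All mixture weights in $\mathcal P'$ are nonnegative, because $\kappa|g_c|\le\nu_c$ and, for large $T$, $\beta_0\le2$. The CNF is perfectly valid under $\mathcal P$ and fails with probability $1/4$ under $\mathcal P'$.

The corresponding laws of readings satisfy
$$4(Q'-Q)=\Big(Q_1-\sum_{i\ge0}\beta_iQ_{i\Delta}\Big)+\sum_{i\ge1}\beta_i\sum_{c\ge0}g_cQ_{i\Delta,c}.$$
Since $Q\ge Q_0/2$, (3) bounds the first term in $\|\cdot\|_Q$. For each $i$, the law $Q_{i\Delta,c}$ arises from $\mathrm{Bin}(c,p)$ by a random map that does not depend on $c$. Moreover, $Q\ge\frac1{2a}\sum_c\nu_cQ_{i\Delta,c}$. So each remaining term has squared norm $O(\kappa^2\|\tilde g\|^2_{\tilde\nu})$. Altogether,
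$$H^2(Q,Q')\lesssim T^{-2\tau+\gamma/2}\ln^{2\tau}T.$$
Observation 2 completes the proof for sufficiently wide blocks. ∎

## 5 Certification Algorithm

We now show that the overlaps within a lifted clause cost only logarithmic factors. Each example is processed in three phases:

- **Tabulation** groups ground literals by the objects they mention.
- **Pruning** prevents any one group from being the only reason that many instances hold.
- **Estimation** counts the remaining violations, with small bias and controlled variance.

We first describe the structure that tabulation produces. We then analyze estimation, which pruning uses as a subroutine.

**Definition 3 (Table).** Let $V$ be a set of $d$ variables, where $1\le d\le k$. A *cell* is an assignment $u\in[n]^S$ to a nonempty set $S\subseteq V$. A *table* gives each cell an unknown integer count $c_u\ge0$ and an independent reading $y_u\sim\mathrm{Bin}(c_u,p)$. The cells *of* a tuple $t\in[n]^V$ are its restrictions $t_S$. The tuple is a *counterexample* if all its cells have count zero. For $R\subseteq[n]^V$, let $v(R)$ be the number of counterexamples in $R$.

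Below, $S$ always ranges over nonempty subsets of $V$. Put
$$h=\frac{\ln n}{2\tau},\qquad b=ne^{-h}.$$

**Definition 4 (Lightness).** The *degree* of a cell $u\in[n]^Y$ is
$$D_R(u)=\big|\{t\in R:\ t_Y=u,\ c_{t_S}=0\text{ for all }S\not\subseteq Y\}\big|.$$
The set $R$ is *$\lambda$-light* if $D_R(u)\le\lambda b^{d-|Y|}$ for every nonempty $Y$ and every $u\in[n]^Y$.

**Example 1.** Let $p=1/2$, so that $(-1)^{y_u}$ is an unbiased estimate of $\mathbf 1[c_u=0]$. Consider $\psi_1(x_1)\vee\psi_2(x_2)$ in a model where, at every object, $\psi_1$ has one true literal and $\psi_2$ has none. The clause holds. Multiplying the cell estimates and summing over pairs gives variance $n^3$, whereas independent instances would give $n^2$. The reason is that the cells of $x_1$ have degree $n$, far above $b=\sqrt n$.

### 5.1 Estimation

When $p<1/2$, the unbiased estimate for a cell grows exponentially with its reading. We split it into levels of decreasing mean and increasing magnitude.

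**Lemma 2.** *There are functions $K_0,K_1,\dots$ whose means $\mu_i(c)=\mathbb E K_i(\mathrm{Bin}(c,p))$ satisfy, for all integers $c,y\ge0$,*
$$\sum_{i\ge0}\mu_i(c)=\mathbf 1[c=0],\qquad|\mu_i(c)|\le2e^{-i},\qquad|K_i(y)|\le2e^{(\tau-1)(i+1)}.$$

*Proof.* The Laguerre polynomials $\mathcal L_c(x)=\sum_r\binom cr(-x)^r/r!$ satisfy $|\mathcal L_c(x)|\le e^{x/2}$ for $x\ge0$ (Szegő 1975, (7.21.3)). Define
$$K_i(y)=\int_{2i}^{2i+2}e^{-x}\mathcal L_y(x/p)\,dx.$$
For $y\sim\mathrm{Bin}(c,p)$ we have $\mathbb E\binom yr=p^r\binom cr$, so $\mu_i(c)=\int_{2i}^{2i+2}e^{-x}\mathcal L_c(x)\,dx$. These integrals sum to $\sum_r\binom cr(-1)^r=\mathbf 1[c=0]$. The two bounds follow from Szegő's inequality and $1/(2p)-1\le(\tau-1)/2$. ∎

An *index* $j=(j_S)$ chooses a level $j_S\ge0$ for each $S$. Its *load* on $Y\subseteq V$ is
$$\Lambda(Y)=\sum_{S\subseteq Y}j_S+(d-|Y|)h.$$
Call $j$ *$J$-admissible* if $\Lambda(Y)\le J$ for every $Y$. Cells with fewer variables are shared by more tuples, and this condition confines them to lower levels. Our estimator is
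$$F_J(R)=\sum_{j\ J\text{-admissible}}\ \sum_{t\in R}\ \prod_S\zeta_{t_S}K_{j_S}(y_{t_S}).$$
The multipliers $\zeta_u\in[0,2^{2^k}]$ have mean one and are independent of each other and of the readings. They equal $1$ except during pruning.

**Lemma 3 (Splitting).** *Fix $Z\subseteq V$. For every index there is exactly one $Y\supseteq Z$ such that*

- *(I) $\Lambda(Y)\ge\Lambda(X)$ whenever $Z\subseteq X\subseteq Y$, and*
- *(O) $\Lambda(Y)>\Lambda(X)$ whenever $X\supsetneq Y$.*

*Condition (I) involves only the inner entries $(j_S)_{S\subseteq Y}$. Condition (O) involves only the outer entries $(j_S)_{S\not\subseteq Y}$. Under (O), the maximum of $\Lambda$ is attained on a subset of $Y$.*

*Proof.* For existence, take an inclusion-maximal maximizer of $\Lambda$ among the supersets of $Z$. Since the $j_S$ are nonnegative, $\Lambda$ is supermodular. Under (O), every $X\not\subseteq Y$ therefore satisfies
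$$\Lambda(X)\le\Lambda(X\cap Y)+\Lambda(X\cup Y)-\Lambda(Y)<\Lambda(X\cap Y).$$
This proves the last claim. Together with (I), it shows that $Y$ is a maximizer among the supersets of $Z$ and contains every other such maximizer. Hence $Y$ is unique. Finally, outer entries do not appear in (I), and inner entries cancel in (O). ∎

**Lemma 4 (Estimation).** *There is a constant $C\ge1$ such that, if $R$ is $\lambda$-light, $J\ge dh$, and $q\ge2$, then*
$$|\mathbb EF_J(R)-v(R)|\le\lambda(J+2)^C\,n^de^{-J},$$
$$\big(\mathbb E|F_J(R)-\mathbb EF_J(R)|^q\big)^{1/q}\le\lambda\,(q(J+2))^C\,n^{d/2}e^{(\tau-1)J}.$$

*Proof.* Abbreviate $\mu_i(c_u)$ to $\mu_i(u)$, and write $\preceq$ for inequality up to a factor $(J+2)^{O(1)}$. All series below converge absolutely by Lemma 2. For $r\le2^k$ and $0\le x\le J$, we have
$$\sum_{i_1+\dots+i_r\ge x}e^{-(i_1+\dots+i_r)}\preceq e^{-x}.\tag{4}$$

**(1) Outer sums.** For a cell $u\in[n]^Y$, let
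$$\Gamma(u)=\sum_{\text{outer entries satisfying (O)}}\ \ \sum_{t\in R:\,t_Y=u}\ \prod_{S\not\subseteq Y}\mu_{j_S}(t_S).$$
We show by downward induction on $Y$ that
$$|\Gamma(u)|\preceq\lambda b^{d-|Y|}.\tag{5}$$
Without the restriction (O), the sum equals $D_R(u)$, by Lemma 2. Group the terms of that unrestricted sum by the set $Y'\supseteq Y$ that Lemma 3 assigns to them when $Z=Y$. Entries with $S\subseteq Y$ do not affect this assignment. The group $Y'=Y$ is $\Gamma(u)$. Any other group equals
$$\sum_{(j_S)\text{ satisfying (I)}}\ \ \sum_{u'\in[n]^{Y'}:\,u'_Y=u}\Gamma(u')\prod_S\mu_{j_S}(u'_S),$$
where $S$ ranges over the subsets of $Y'$ not contained in $Y$. Condition (I) forces these entries to sum to at least $|Y'\setminus Y|h$. By (4) and induction, the group has magnitude
$$\preceq(ne^{-h})^{|Y'\setminus Y|}\,\lambda b^{d-|Y'|}=\lambda b^{d-|Y|}.$$
Lightness gives the same bound on $D_R(u)$, and (5) follows.

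**(2) Bias.** The difference $v(R)-\mathbb EF_J(R)$ is the sum of $\sum_{t\in R}\prod_S\mu_{j_S}(t_S)$ over inadmissible indices. Group these by Lemma 3 with $Z=\emptyset$. Within the group of $Y$, inadmissibility means $\Lambda(Y)>J$, which is a condition on the inner entries. The set $Y$ is nonempty because $\Lambda(\emptyset)=dh\le J$. Summing over the outer entries produces $\Gamma$. By (4) and (5), the group has magnitude
$$\preceq e^{-J+(d-|Y|)h}\,n^{|Y|}\,\lambda b^{d-|Y|}=\lambda n^de^{-J}.$$

**(3) Fluctuation.** Write $\zeta_uK_i(y_u)=\mu_i(u)+\xi_i(u)$. Then $\xi_i(u)$ is centered and $|\xi_i(u)|\lesssim e^{(\tau-1)i}$. Expand $F_J(R)-\mathbb EF_J(R)$ according to the nonempty family $\mathcal S$ of sets $S$ that contribute a factor $\xi$.

Fix $\mathcal S$, put $Z=\bigcup\mathcal S$, and group the indices by Lemma 3. Within the group of $Y$, admissibility depends only on the inner entries, for which there are at most $(J+1)^{2^k}$ choices. Fix these too, and sum over the outer entries. The resulting piece is
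$$\sum_{z\in[n]^Z}\beta_z\prod_{S\in\mathcal S}\xi_{j_S}(z_S),\qquad\beta_z=\sum_{u\in[n]^Y:\,u_Z=z}\Gamma(u)\prod_{S\subseteq Y,\ S\notin\mathcal S}\mu_{j_S}(u_S).$$
With $a=\sum_{S\in\mathcal S}j_S$, bound (5) gives $|\beta_z|\preceq\lambda n^{d-|Z|}e^{a-\Lambda(Y)}$.

This piece is a multilinear polynomial in independent centered variables, and distinct $z$ give distinct monomials. By Bonami (1970), a multilinear polynomial of degree $r$ in independent uniform signs has $L^q$ norm at most $(q-1)^{r/2}$ times the Euclidean norm of its coefficients. The same holds for independent centered variables in $[-1,1]$: express each as the conditional mean of a sign and apply Jensen's inequality. The piece therefore has $L^q$ norm
$$\preceq q^{O(1)}\lambda\,n^{|Z|/2}\,n^{d-|Z|}\,e^{\tau a-\Lambda(Y)}.$$
Now $a\le\Lambda(Z)-(d-|Z|)h$. Also $\Lambda(Y)\ge\Lambda(Z)$ by (I), and $\Lambda(Z)\le J$. Hence
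$$\tau a-\Lambda(Y)\le(\tau-1)J-\tfrac12(d-|Z|)\ln n.$$
Each piece thus has norm $\preceq q^{O(1)}\lambda n^{d/2}e^{(\tau-1)J}$. The triangle inequality finishes the proof. ∎

### 5.2 Pruning

A cell $u$ of large degree can be recognized from a single example. We then know that $u$ has an extension whose other cells all have count zero, although we cannot identify that extension. It suffices to test $u$ itself, which is a problem with fewer variables.

To estimate the degree of $u\in[n]^Y$, we form its *link*, a table on $V\setminus Y$. The count and reading of a link cell $x$ are the sums of those of the $2^{|Y|}$ cells $(x,u_X)$ with $X\subseteq Y$. Distinct link cells use disjoint sets of original cells. For $R_u=\{x:(u,x)\in R\}$, we have
$$v(R_u)=D_R(u),\qquad D_{R_u}(x)=D_R((u,x)).\tag{6}$$

To keep later estimates independent of this one, we read only randomly *marked* cells. Set $\zeta_x=2^{2^{|Y|}}$ if all the cells that make up $x$ are marked, and $\zeta_x=0$ otherwise. Fix a parameter $L\ge kh+2$, and put $\lambda_i=(8L^{2C})^i$.

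**Algorithm 1: Prune$(V,R)$**

1. For each nonempty $Y\subsetneq V$, in order of nonincreasing size, with $r=|V\setminus Y|$:
   - Using fresh fair coins, mark or leave unmarked each cell whose variables are not all in $Y$.
   - For each $u\in\{t_Y:t\in R\}$, compute $\widehat D(u)=F_{rh}(R_u)$ in the link of $u$.
   - Let $U$ be the set of those $u$ with $\widehat D(u)>\lambda_rb^r/2$.
   - With probability $1/2$, return Prune$(Y,U)$, run on the table restricted to $Y$.
   - Otherwise, delete from $R$ each tuple $t$ that has a marked cell or has $t_Y\in U$.
2. Return $(V,R)$.

**Lemma 5 (Pruning).** *The output $(V',R')$ of Prune$(V,R)$ has the following properties.*

1. *No cell of a tuple in $R'$ has been read.*
2. *If $v(R)\ge1$, then $v(R')\ge1$ with probability at least some $\alpha_0=\alpha_0(k)>0$.*
3. *Except with probability $O(n^ke^{-L})$, the set $R'$ is $\lambda_k$-light, and $v(R)=0$ implies $v(R')=0$.*

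*Proof.* There are fewer than $2^{k+1}$ rounds, counting those in recursive calls.

A round reads only marked cells of current tuples. No cell inside $Y$ is marked, and the continuing branch deletes every tuple with a marked cell. Thus the cells of current tuples are unread after every round, which proves property 1. In particular, given the history, their readings are still independent binomials.

For property 2, fix a current counterexample $t$. With probability at least $2^{-2^k}$, none of its cells is marked. If $t_Y\in U$, then $t_Y$ is a counterexample in the recursive branch. Otherwise, $t$ survives in the continuing branch. Each round therefore preserves a counterexample with conditional probability at least $2^{-2^k-1}$.

For property 3, call an estimate *accurate* if $|\widehat D(u)-D_R(u)|\le\lambda_rb^r/2$. If a round is accurate and continues, then afterwards $D_R(u)\le\lambda_rb^r$ for all $u\in[n]^Y$. Later deletions preserve this bound, and full tuples have degree at most $1=\lambda_0$. So if all earlier estimates were accurate, (6) and the order of the rounds show that every current link is $\lambda_{r-1}$-light.

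Apply Lemma 4 to such a link with $J=rh$ and $q=L$. Here $n^re^{-J}=n^{r/2}e^{(\tau-1)J}=b^r$. By Markov's inequality for the $L$th moment, except with probability $e^{-L}$, the error is at most
$$(1+e)\lambda_{r-1}L^{2C}b^r\le\lambda_rb^r/2.$$
A union bound shows that all estimates are accurate except with probability $O(n^ke^{-L})$. In that case $R'$ is $\lambda_k$-light. Moreover, each $u\in U$ has $D_R(u)\ge1$, so a counterexample in $U$ would extend to one in $R$. Neither branch can therefore create a counterexample where there was none. ∎

### 5.3 Certifying a Clause

To *tabulate* an example, choose uniformly random maps $\pi:[k]\to[k]$ and $\chi:[n]\to[k]$. Obtain $\varphi^\pi$ by replacing each $x_i$ with $x_{\pi(i)}$ and removing repeated literals. Let $V=\pi([k])$. Call $u\in[n]^S$ *proper* if $\chi(u_i)=i$ for all $i\in S$, and let $R$ be the set of proper tuples.

For a proper cell $u\in[n]^S$, consider the literals of $\varphi^\pi$ whose variable set is exactly $S$. Let $c_u$ be the number that are true under $u$, and $y_u$ the number revealed to be true. Other cells have count zero and are never used.

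The arguments of a ground atom, together with their colors, determine the only cell in which it can occur. Within a cell, distinct true literals have distinct ground atoms, since $u$ is injective. Given the model, we therefore have a table in the sense of Definition 3.

If the model satisfies $\varphi$, then $v(R)=0$. If $(a_1,\dots,a_k)$ violates $\varphi$, then with probability at least $k^{-2k}$ we have $\chi(a_i)=\pi(i)=\min\{i':a_{i'}=a_i\}$ for all $i$. In that case $v(R)\ge1$.

For a sufficiently large constant $C_0$, set
$$\alpha=\alpha_0k^{-2k},\qquad L=C_0\ln\frac n\varepsilon,\qquad J=\ln\frac{8\lambda_kL^Cn^k}{\alpha\varepsilon},$$
$$\sigma=\lambda_k(2L)^Cn^{k/2}e^{(\tau-1)J},\qquad m_0=\big\lceil(40\sigma/(\alpha\varepsilon))^2\big\rceil.$$

**Algorithm 2: Certify$(\varphi,\varepsilon,\delta)$**

1. For each of $m_0$ examples, tabulate it, run Prune, and compute $F_J(R')$ with all $\zeta_u=1$.
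2. Vote to reject if these values sum to more than $\alpha\varepsilon m_0/4$, and otherwise vote to accept.
3. Return the majority vote of $O(\log(1/\delta))$ independent repetitions.

**Theorem 3.** *Algorithm 2 certifies any $\forall$-clause $\varphi$, of any width, from*
$$\widetilde O\Big(\frac{n^{k(2\tau-1)}}{\varepsilon^{2\tau}}\log\frac1\delta\Big)$$
*examples. It uses $\widetilde O(|\varphi|n^k)$ arithmetic operations per example, after preprocessing polynomial in $|\varphi|$ and $L$.*

*Proof.* We have $m_0\le L^{O(1)}n^{k(2\tau-1)}/\varepsilon^{2\tau}$, where the exponent of $L$ does not depend on $C_0$. We can therefore choose $C_0$ so that $kh\le J\le L-2$, and so that property 3 of Lemma 5 holds for all $m_0$ examples with probability at least $0.96$.

Condition on the models and on tabulation and pruning histories for which this happens. The values $F_J(R')$ are then independent. By property 1 and Lemma 4, each has bias at most $\alpha\varepsilon/8$ and variance at most $\sigma^2$. By Chebyshev's inequality, with probability at least $0.96$,
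$$\Big|\sum F_J(R')-\sum v(R')\Big|<\frac{\alpha\varepsilon m_0}4.\tag{7}$$

**(1) Soundness.** Suppose $\varphi$ is not $(1-\varepsilon)$-valid. Before conditioning, each example independently has $v(R')\ge1$ with probability at least $\alpha\varepsilon$. Since $\alpha\varepsilon m_0\ge1600$, Chebyshev's inequality shows that at least $\alpha\varepsilon m_0/2$ examples do so with probability at least $0.99$. Then (7) forces a vote to reject.

**(2) Completeness.** Suppose $\varphi$ is perfectly valid. By property 3, every $v(R')$ is zero, and (7) forces a vote to accept.

Each vote is thus wrong with probability below $1/10$, and the majority is wrong with probability at most $\delta$.

For the running time, each round evaluates $L^{O(1)}$ products per tuple. Every reading used, including those in links, is at most the width $w$. The values $K_i(y)$ for $i\le L$ and $y\le w$ are integrals of a polynomial times $e^{-x}$, so they can be computed in advance in closed form. ∎

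Observation 1 and Theorems 1 and 3 together answer our question.

**Corollary 1.** *For every fixed $k$ and $p\in(0,1)$,*
$$m_\infty(n,\varepsilon)=\widetilde\Theta\big(n^{k(2\tau-1)}/\varepsilon^{2\tau}\big),$$
*and $m_w(n,\varepsilon)=\Theta(1/(p^w\varepsilon))$ whenever $n^k\ge\varepsilon/p^w$. If $p\ge1/2$, then for every $w$,*
$$m_w(n,\varepsilon)=\widetilde\Theta\big(\min\{1/(p^w\varepsilon),\ n^k/\varepsilon^2\}\big).$$

## 6 Query-Driven Algorithm

Wide premises matter even when the query and the knowledge base are narrow.

**Example 2.** Let $\mathcal K$ consist of $\neg A_i(x)\vee Q(x)$ for $i\le w$, and let the query be $Q(x)$. Suppose every atom is false in every model, so that $\mathcal K$ always holds and the query never does. The query has a space-$2$ proof from $\mathcal K$ and $A_1(x)\vee\dots\vee A_w(x)$. In $m$ examples, this false premise is witnessed false with probability at most $mnp^w$. Validation by counterexamples therefore admits the proof until $mn$ is exponential in $w$.

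We instead use Certify within the standard space-bounded search (Ehrenfeucht and Haussler 1989; Kullmann 1999). Put $B=(N+1)^{s-1}$. All calls to Certify share one sample, and their random choices are fixed in advance for each clause.

**Algorithm 3: Search$(\psi,s)$**

1. If $\psi$ contains an instance of a clause of $\mathcal K$, derive it by weakening and return.
2. If Certify$(\psi,\varepsilon/B,\delta/3^N)$ accepts, return $\psi$ as a learned premise. Here $B$ keeps its initial value.
3. If $s>1$, run Search$(\psi\vee\ell,s-1)$ for each literal $\ell$ over $\mathcal A$ whose atom is absent from $\psi$. At the first success, run Search$(\psi\vee\neg\ell,s)$. Return the cut of the two proofs if this call succeeds, and None if it fails.
4. Return None.

**Theorem 4.** *Let $\varphi$ be a nontautological clause over $\mathcal A$. Search$(\varphi,s)$ makes at most $B^2$ calls to Certify and uses*
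$$n^{k(2\tau-1)}(B/\varepsilon)^{2\tau}\big(N+\log(1/\delta)\big)\log^{O(1)}(nB/\varepsilon)$$
*examples. With probability at least $1-\delta$, it satisfies:*

- ***(soundness)*** *Any returned proof derives $\varphi$ from $\mathcal K$ and a $(1-\varepsilon)$-valid conjunction of at most $B$ learned clauses. In particular, it returns None if $\mathcal K\Rightarrow\varphi$ is not $(1-\varepsilon)$-valid.*
- ***(completeness)*** *It returns a proof if $\varphi$ has a space-$s$ lifted treelike proof over $\mathcal A$ from $\mathcal K$ and perfectly valid clauses.*

*Proof.* Suppose $i$ atoms are absent from the current clause. Bounds $f$ on the number of calls and $g$ on the number of leaves obey
$$f(i,s)\le1+2i\,f(i-1,s-1)+f(i-1,s),\qquad g(i,s)\le g(i-1,s-1)+g(i-1,s).$$
Both equal $1$ when $i=0$ or $s=1$. Induction gives $f(i,s)\le(i+1)^{2(s-1)}$ and $g(i,s)\le(i+1)^{s-1}$. There are $3^N$ nontautological clauses over $\mathcal A$. By Theorem 3 and a union bound, Certify is correct on all of them with probability at least $1-\delta$. Assume that this happens.

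**(1) Soundness.** Each of the at most $B$ learned leaves is $(1-\varepsilon/B)$-valid, so their conjunction is $(1-\varepsilon)$-valid. Substitution, weakening, and cut preserve truth in every model.

**(2) Completeness.** Call a nontautological clause $\psi$ *$s$-provable* if some subclause has a proof of space at most $s$ from $\mathcal K$ and perfectly valid clauses. We show that Search$(\psi,s)$ succeeds on such clauses, by induction on the number of absent atoms.

Take a smallest such proof. If it is a leaf, step 1 or step 2 succeeds. Otherwise it ends in a cut. The pivot atom is absent from $\psi$, since otherwise one premise would already be a subclause of $\psi$. One subproof has space at most $s-1$, so some $\psi\vee\ell$ is $(s-1)$-provable. By induction, step 3 has a first success, say at $\ell'$. The clause $\psi\vee\neg\ell'$ contains $\psi$ and is therefore $s$-provable, so the second call also succeeds. ∎

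## 7 Related Work

Learning to reason originates with Khardon and Roth (1997), and PAC-semantics with Valiant (2000). Juba (2013) introduced implicit learning from partial examples. Belle and Juba (2019) and Ge et al. (2026) extended it to relational languages, using knowledge that is witnessed in the data. Explicit query-driven learning under bounded concealment is due to Juba (2019) and, for lifted proofs, Ge and Juba (2026). Juba (2019, Example 13) already observed that fair-coin masking gives $\eta=2^{-w}$, and noted that bounding the width controls this loss.

**Population recovery.** Dvir et al. (2012) introduced the lossy problem, and Moitra and Saks (2013) gave a polynomial algorithm for every $p$. The exponent $\tau$ and the transition at $p=1/2$ come from Polyanskiy, Suresh, and Wu (2017); see also the independent work of De, O'Donnell, and Servedio (2017). Lemmas 1 and 2 put their tradeoffs in the forms that we need. Laguerre polynomials appear in related work by Jana, Polyanskiy, and Wu (2020). Kou, Wang, and Meka (2026) study halfspaces under the same masking.

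**Estimating the unseen.** Our threshold $b=n^{1-1/(2\tau)}$ is, up to logarithms, the optimal error for the distinct elements problem found by Polyanskiy and Wu (2019). For $k=1$, the ground instances are disjoint, and our rate at unbounded width follows from these earlier methods. The new difficulty is overlap, which Theorems 2 and 3 resolve in opposite directions for ground and lifted formulas. Eriksson (2026) studies dependence among unseen species in a different model, with independent set-valued samples.

**Techniques.** Tabulation uses color-coding (Alon, Yuster, and Zwick 1995). Replacing many tuples by their common part is modeled on the plucking step of Razborov (1985). Truncating a product of multilevel expansions goes back to Smolyak (1963). Our load condition adapts that idea to factors shared among many tuples.

## 8 Conclusion and Future Work

Under known independent masking, the need for bounded concealment depends on the size of the domain. On sufficiently large domains, no test improves on waiting for a counterexample in the worst case. On domains of polynomial size, clauses of any width can be certified from polynomially many examples, and lifted structure saves a factor equal to the number of ground instances.

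Several questions remain. First, our sharp lower bound for $p<1/2$ uses unbounded width, and the tradeoff at intermediate widths is open. The formulas in Theorem 2 are also very wide, and we do not know whether the same separation holds at polynomial size.

Second, our constants and logarithmic factors grow rapidly with $k$, and our clauses contain no names. Practical use would require progress on both points.

Finally, Theorem 4 divides its error budget evenly among the leaves. We have not shown that its dependence on proof size is optimal, and certifying the leaves jointly may require fewer examples.
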